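# Deterministic symmetric submodular minimization with an inexact oracle: the error exponent is 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan and Bilmes learn graphical models by running Queyranne's algorithm on estimated mutual informations. They show that an error $\epsilon$ in the values of a symmetric submodular function on $n$ elements costs $O(n\epsilon)$ in the solution. We determine, up to logarithmic factors, how far a deterministic algorithm can improve this. Every deterministic algorithm making $Q$ queries can be forced to lose $\Omega(\epsilon n^{1/3}/\log^2Q)-\epsilon$, even when the minimum is zero. Conversely, an additive loss of $\tilde O(\epsilon n^{1/3})$ is achievable in polynomial time if a factor $2+\delta$ is allowed on the minimum. It is achievable with no such factor in quasi-polynomial time when the minimum is at most $\mathrm{poly}(n)\epsilon$. Queyranne's algorithm itself can lose $\Omega(n\epsilon)$.

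## 1 Introduction and Previous work

Let $P$ be a distribution, $S$ a set of its variables, and $V$ the remaining $n$ variables. The function $A\mapsto I_P(A;V\setminus A\mid S)$ is symmetric and submodular. Its nontrivial zeros are the ways of splitting $V$ into two conditionally independent parts. Narasimhan and Bilmes ([14]) search for these splits with Queyranne's deterministic algorithm ([15]). Since the function can only be estimated, their analysis rests on a stability result ([14], Lemma 4 and Corollary 5): an error $\epsilon$ in each value costs $O(n\epsilon)$ in the set returned. We ask whether the factor $n$ is necessary.

We know of no better deterministic bound for this problem, and of no lower bound that grows with $n$. Recent ordering algorithms ([7, 10]) assume exact values or exact comparisons. For general submodular functions, the noise guarantee of [5] is also linear in $n$, while zero-mean noise can be averaged away ([9]). For convex functions the worst-case loss is essentially linear in the dimension ([2, 16]). Modular functions can be learnt to within $O(\epsilon\sqrt n)$, and not much better ([4, 6]). Neither of these lower bounds applies to symmetric set functions, which are the ones that arise in partitioning by mutual information ([8, 14]).

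We show that the deterministic answer is $n^{1/3}$. Let $\lambda$ be the minimum over nonempty proper subsets.

- With $Q$ queries, no deterministic algorithm can distinguish $\lambda=0$ from $\lambda\ge c\,\epsilon n^{1/3}/\log^2Q$ (Theorem 4).
- A deterministic polynomial time algorithm finds a set of value at most $(2+\delta)\lambda+O_\delta(\epsilon n^{1/3}\log^{7/3}n)$ (Theorem 7).
- If $\lambda/\epsilon$ is polynomially bounded, a deterministic quasi-polynomial time algorithm finds a set of value at most $\lambda+O(\epsilon n^{1/3}\log^{7/3}n)$ (Theorem 9).

The lower bound hides a bisection, as in [18]. A hidden bisection alone is visible through the noise, so we cancel its effect on the queried sets using Shepard's interpolation formula ([17]).

The algorithm contracts well connected sets, as in Matula's approximation of minimum cuts ([13]). It finds them by a density argument of the kind used to extract expanders ([12]). Its main new ingredient is a local search that cuts the ground set into few pieces, on each of which the function is nearly modular. A variant of the Hadamard method of [6] then applies to each piece. To remove the factor $2+\delta$, we use the observation, familiar from [11], that a small cut can split an expander only very unevenly.

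## 2 Preliminaries and Notation

Throughout, $|V|=n\ge2$, and $f:2^V\to\mathbb R$ is submodular with $f(A)=f(V\setminus A)$ and $f(\emptyset)=0$. Hence $f\ge0$. We write $\lambda(f)$ for the minimum of $f$ over nonempty proper subsets.

An *$\epsilon$-oracle* for $f$ is any function $g$ with $|g(A)-f(A)|\le\epsilon$ for all $A$. An algorithm is given $\epsilon>0$ and access to $g$, and must return a nonempty proper subset. Time counts oracle calls and operations on reals, including $\ln$ and $\exp$. Our linear programs have constraint matrices with entries $0,\pm1$, and so are solvable in strongly polynomial time ([19]).

For disjoint $A,B$ let
$$J_f(A;B)=f(A)+f(B)-f(A\cup B).$$
By submodularity, $J_f$ is nonnegative and nondecreasing in each argument. Therefore
$$J_f(A;B)\le J_f(R;V\setminus R)=2f(R)\qquad\text{for }A\subseteq R,\ B\subseteq V\setminus R.\tag{1}$$
If $V$ is partitioned into blocks, then $f$ induces a symmetric submodular function on sets of blocks.

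For a vector $q$, write $q(A)=\sum_{u\in A}q_u$. A *base* of a supermodular function $t$ on $U$ with $t(\emptyset)=0$ is a vector $q$ with $q(U)=t(U)$ and $q(A)\ge t(A)$ for all $A$. The bases form a convex set. The marginal values of $t$ along any ordering of $U$ form a base.

Given a set $U$, let $\mathcal X$ be a multiset of subsets of $U$, closed under complements, such that for uniform $X\in\mathcal X$ the coordinates of $\sigma_X=2\cdot1_X-\mathbf 1$ are four-wise independent uniform signs. One can be constructed in time polynomial in $|U|$ ([1]). Then $\mathbb E\langle\sigma_X,v\rangle^2=\|v\|_2^2$ and $\mathbb E\langle\sigma_X,v\rangle^4\le3\|v\|_2^4$. Hölder's inequality and closure under complements give, respectively,
$$\mathbb E|\langle\sigma_X,v\rangle|\ge\|v\|_2/\sqrt3,\qquad \min_{X\in\mathcal X}\langle\sigma_X,v\rangle\le-\|v\|_2.\tag{2}$$

## 3 Submodularity and Hidden Partitions

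We first note that the linear loss is the right order for Queyranne's algorithm.

**Proposition 1.** *For even $n\ge8$, there is a mutual information function $f$ with $\lambda(f)=0$, and a nonnegative $3$-oracle on which Queyranne's algorithm returns a set of value at least $n/2-1$.*

*Proof.* Take two disjoint cliques of size $n/2$. Give each edge an independent fair bit, and let the variable at a vertex list the bits on its edges. The mutual information function $f$ is then the cut function.

Order the vertices $v_1,\dots,v_n$ alternately from the two cliques, beginning with the algorithm's starting vertex, and let $W_i=\{v_1,\dots,v_i\}$. Put $g(W_i)=f(W_i)-3$ for $2\le i\le n-1$, and $g=f$ elsewhere.

The algorithm extends $W_i$ by the vertex $u$ minimizing $g(W_i\cup\{u\})-g(\{u\})$. The exact keys at any step differ by at most 2, so it chooses $v_{i+1}$. It then records $\{v_n\}$ and merges $v_{n-1}$ with $v_n$. Thus neither clique is ever a candidate, and every other cut has value at least $n/2-1$. □

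To defeat every deterministic algorithm, we will answer with the cut function of a complete graph. Let $R$ be a set of size $N=n/2$, and put $x=|S\cap R|$, $y=|S\setminus R|$ and $D(S)=x-y$. Then
$$|S|(n-|S|)=2x(N-x)+2y(N-y)+D(S)^2.\tag{3}$$
The first two terms on the right describe two disjoint cliques. The last is typically of order $n$, as large as the gap we want to hide. We will absorb half of it into each clique. This is possible because, among the queried sets, $S\cap R$ nearly determines $S$.

**Lemma 2.** *Let $n$ be even, let $\mathcal S\subseteq2^V$ contain $\emptyset$, and let $L\ge12\ln(2|\mathcal S|)$. There is a set $R$ of size $n/2$ such that, for all $S,S'\in\mathcal S$ and $Z\in\{R,V\setminus R\}$,*
$$\tfrac12\,|D(S)^2-D(S')^2|\le2L\sqrt n\,\sqrt{L+|(S\triangle S')\cap Z|}.$$

*Proof.* Pair up the elements of $V$, and put a random member of each pair in $R$, independently. Let $a\in\{0,\pm1\}^V$ have $k$ nonzero entries. By Hoeffding's inequality, $|\langle a,1_R-1_{V\setminus R}\rangle|>\sqrt{kL}$ has probability at most $2e^{-L/4}$.

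Take a union bound over the at most $2|\mathcal S|^2$ vectors $1_S-1_{S'}$ and $1_{S\triangle S'}$. We get an $R$ for which, with $k=|S\triangle S'|$,
$$|D(S)-D(S')|\le\sqrt{kL},\qquad|D(S\triangle S')|\le\sqrt{kL}.$$
Taking $S'=\emptyset$ shows that $|D(S)|\le\sqrt{nL}$. Hence $\frac12|D(S)^2-D(S')^2|\le L\sqrt{nk}$. Finally,
$$|(S\triangle S')\cap Z|\ge(k-\sqrt{kL})/2\ge(k-L)/4,$$
which bounds $k$ as required. □

The next lemma extends such data to the whole cube with small second derivatives.

**Lemma 3.** *Let $r,H>0$. Let $A_i\subseteq Z$ and $v_i\in\mathbb R$, indexed by a finite set $\mathcal I$, satisfy $|v_i-v_j|\le H\sqrt{r+|A_i\triangle A_j|}$. Let $p\ge1+\log_2|\mathcal I|$, and for $a\in[0,1]^Z$ define*
$$\rho_i(a)=r+\|a-1_{A_i}\|_1,\qquad\varphi(a)=\frac{\sum_i\rho_i(a)^{-p}\,v_i}{\sum_i\rho_i(a)^{-p}}.$$
*Then $|\varphi(1_{A_i})-v_i|\le3H\sqrt r$ for all $i$, and $|\partial_x\partial_y\varphi|\le30p^2Hr^{-3/2}$ for all $x,y\in Z$.*

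*Proof.* Fix $a$, and let $*$ be an index minimizing $\rho_i$. Let $\mathbb E$ denote the average over $i$ with weights proportional to $\rho_i^{-p}$. The triangle inequality gives $|v_i-v_*|\le H\sqrt{2\rho_i}$.

The indices with $\rho_i\le2\rho_*$ contribute at most $2H\sqrt{\rho_*}$ to $\mathbb E|v-v_*|$. Each other index has weight at most $(\rho_*/\rho_i)^p$, and so contributes at most $2^{1-p}H\sqrt{\rho_*}$. Thus
$$\mathbb E|v-v_*|\le3H\sqrt{\rho_*}.$$
At $a=1_{A_i}$ we may take $*=i$ and $\rho_*=r$, which proves the first claim.

On the cube, $\rho_i$ is affine with partial derivatives $\pm1$. So $h_i=-p\ln\rho_i$ satisfies $|\partial_xh_i|\le p/\rho_*$ and $|\partial_x\partial_yh_i|\le p/\rho_*^2$. Differentiating the normalized weights gives
$$\partial_x\partial_y\varphi=\mathbb E\Big[(v-\mathbb Ev)\big(\partial_x\partial_yh+(\partial_xh-\mathbb E\partial_xh)(\partial_yh-\mathbb E\partial_yh)\big)\Big].$$
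Since $\mathbb E|v-\mathbb Ev|\le6H\sqrt{\rho_*}$, this is at most $6H\sqrt{\rho_*}\cdot5p^2/\rho_*^2$ in absolute value. The second claim follows from $\rho_*\ge r$. □

We can now prove the lower bound.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for even $n$, $Q\ge2$ and $\epsilon>0$. For every deterministic algorithm making at most $Q$ queries, there are symmetric submodular functions $f_0,f$ with*
$$\lambda(f_0)\ge c\,\epsilon\,n^{1/3}/\ln^2Q,\qquad\lambda(f)=0,$$
*and a nonnegative symmetric $\epsilon$-oracle for $f$ that answers all the algorithm's queries with the exact values of $f_0$. On this oracle, the output $\hat A$ has $f(\hat A)\ge\lambda(f_0)-\epsilon$.*

*Proof.* Put
$$L=12\ln(4Q+8),\qquad E=96L^2n^{2/3},\qquad f_0(S)=\frac\epsilon E\,|S|(n-|S|).$$
Then $\lambda(f_0)=\epsilon(n-1)/E$, which is as large as claimed. Run the algorithm on $f_0$. Let $\mathcal S$ consist of its queries, its output, $\emptyset$, and the complements of these sets. Then $|\mathcal S|\le2Q+4$. Take $R$ from Lemma 2.

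For each $Z\in\{R,V\setminus R\}$, apply Lemma 3 to the sets $S\cap Z$ and values $D(S)^2/2$, indexed by $S\in\mathcal S$, with
$$p=L,\qquad H=2L\sqrt n,\qquad r=(30p^2H)^{2/3}\ge L.$$
The resulting function $\varphi_Z$ has mixed derivatives at most 1 in absolute value. Its interpolation error is at most $3H\sqrt r\le24L^2n^{2/3}=E/4$. For $A\subseteq Z$ define
$$f_Z(A)=2|A|(N-|A|)+\varphi_Z(1_A)-\varphi_Z(0).$$

The mixed second differences of the first term equal $-4$. Those of $\varphi_Z$ are integrals of a mixed derivative over a unit square, and so are at most 1. Hence $f_Z$ is submodular. It is symmetric because $\mathcal S$ is closed under complements and $D(V\setminus S)^2=D(S)^2$. Therefore
$$f(S)=\frac\epsilon E\big(f_R(S\cap R)+f_{V\setminus R}(S\setminus R)\big)$$
is symmetric and submodular, and $f(\emptyset)=f(R)=0$.

For $S\in\mathcal S$, identity (3) shows that $f(S)-f_0(S)$ is $\epsilon/E$ times a signed sum of four interpolation errors, two at $S$ and two at $\emptyset$. So $|f(S)-f_0(S)|\le\epsilon$. The function equal to $f_0$ on $\mathcal S$ and to $f$ elsewhere is the required oracle. □

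## 4 Bases and Contractions

Estimating a base from its $m$ noisy marginals can incur Euclidean error $\sqrt m$ times the oracle error. The following lemma does better, and is the source of the exponent $1/3$ in the upper bound.

**Lemma 5.** *Let $t$ be nondecreasing and supermodular on a set $U$ of size $m\ge2$, with $t(\emptyset)=0$ and $t(U)\le M$. Suppose we are given $M$, an $e$-oracle for $t$, and a chain $\emptyset=C_0\subsetneq\dots\subsetneq C_\Lambda=U$. Let $\ell=\ln(2m)$, and assume $M\ge16\Lambda\ell e$. In deterministic time polynomial in $m$ and $M/e$, we can compute a vector $\tilde q$ such that*
$$\|\tilde q-q\|_2=O\big(e\,(\Lambda\ell M/e)^{1/4}\big)$$
*for some base $q\ge0$ of $t$ with $q(C_i)=t(C_i)$ for all $i$.*

We prove this in the appendix. Here we use it to find a set that no small cut can split. For $0<\delta\le1$ and a sufficiently large absolute constant $C$, put
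$$\gamma=\frac{\ln(1+\delta/2)}{\ln n},\qquad T=C\Big(\frac{n\ln^2n}{\gamma^5}\Big)^{1/3}=O\big(\delta^{-5/3}n^{1/3}\ln^{7/3}n\big).$$
In particular $\gamma<1$, $T\ge32\ln(2n)$ and $T\ge16/\gamma>6/\delta$.

**Proposition 6.** *Let $f$ be symmetric and submodular on a set $Z$ with $2\le|Z|\le n$, and let $g$ be an $\epsilon$-oracle for $f$. Let $b\ge T\epsilon$, and suppose the average of $g(\{u\})$ over $u\in Z$ is at least $(1+\delta)b$. In deterministic time polynomial in $n$ and $1/\delta$, we can find $U\subseteq Z$ with $|U|\ge2$ such that every nonempty $A\subsetneq U$ satisfies*
$$J_f(A;U\setminus A)\ge b\Big(1+\frac\gamma{23}\sqrt{\min(|A|,|U\setminus A|)}\Big).$$

*Proof.* Define
$$\tilde t(A)=\sum_{u\in A}\big(g(\{u\})+2\epsilon\big)-g(A),\qquad\operatorname{score}(A)=\frac{\tilde t(A)+b}{|A|^{1+\gamma}}.$$
Start with $U=Z$ and run the test in Algorithm 1 below. If it finds a proper subset of higher score, replace $U$ by that subset and start again. Otherwise return $U$. There are at most $n$ restarts.

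The score of $Z$ is at least $(1+\delta)b/n^\gamma\ge(1+\delta/3)b$. A singleton has the smaller score $b+2\epsilon$. So $m=|U|$ is always at least 2.

*Parameters.* Put
$$d=(\tilde t(U)+b)/m\ge b,\qquad\psi=d\gamma/16,\qquad e=2d/T,\qquad M=dm.$$
Then $2\epsilon\le e\le d\gamma/8$. Let $t_0$ be defined like $\tilde t$, with $f(A)$ in place of the final term $g(A)$. It is supermodular, and its marginals are at least $\epsilon$. Hence
$$t(A)=t_0(A)+\frac{|A|}m\big(\tilde t(U)-t_0(U)\big)$$
is nondecreasing and supermodular on $U$, and $\tilde t$ is an $e$-oracle for it. Moreover,
$$t(U)=dm-b,\qquad J_f(A;U\setminus A)=t(U)-t(A)-t(U\setminus A).\tag{4}$$

Write $w(k)=\min(k,m-k)$. Let $\mathcal K$ consist of the positive terms of the sequence
$$k_1=m-1,\qquad k_{i+1}=k_i-1-\lfloor\gamma w(k_i)/8\rfloor.$$
Each step multiplies $m-k$ by at least $1+\gamma/8$, or multiplies $k$ by at most $1-\gamma/8$. So $\Lambda=|\mathcal K|+1=O(\gamma^{-1}\ln n)$.

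Since also $\Lambda\le m$ and $M/e=mT/2$, Lemma 5 applies to chains of this length. By the choice of $T$, its error is at most
$$\eta=O\big(d\,T^{-3/4}(n\gamma^{-1}\ln^2n)^{1/4}\big)\le\psi/8.$$

For $s\in U$ and $X\in\mathcal X$, let $z_X$ be $\sigma_X$ with its mean subtracted from every coordinate. Define the *target*
$$\tau=d\mathbf 1-b1_{\{s\}}+\psi z_X.$$
Note that $\tau(U)=t(U)$. The test tries to approach every target by an average of bases.

---

**Algorithm 1:** Testing a set $U$.

For each target $\tau$, set $c\leftarrow0\in\mathbb R^U$ and repeat the following $\lceil(12M/\psi)^2\rceil$ times.

1. Sort $U$ by nonincreasing $c_u$. Let $U_j$ be the set of the first $j$ elements.
2. If $\operatorname{score}(U_k)>\operatorname{score}(U)$ for some $k\in\mathcal K$, report $U_k$ and stop.
3. Apply Lemma 5 to the chain formed by $\emptyset$, $U$ and the sets $U_k$, $k\in\mathcal K$.
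4. Set $c\leftarrow c+\tilde q-\tau$.

---

*One round.* Suppose the test reports no subset. Consider one round, and let $q$ be the base approximated in step 3. For $k\in\mathcal K$, step 2 and the inequality $y^\gamma\le1-\gamma(1-y)$ give
$$\tilde t(U_k)+b\le dk(k/m)^\gamma\le dk-d\gamma w(k)/2.$$
Given $1\le j<m$, choose $k\in\mathcal K$ with $0\le k-j\le\gamma w(k)/8$. Since $q\ge0$,
$$q(U_j)\le t(U_k)\le dk-b-d\gamma w(k)/2+e\le dj-b-d\gamma w(k)/4.$$
On the other hand, $|z_X(U_j)|\le2w(j)\le4w(k)$. So the last expression is at most $\tau(U_j)$. Thus $q(U_j)\le\tau(U_j)$ for all $j$, with equality at $j=m$. Summation by parts gives
$$\langle c,q-\tau\rangle\le0.$$

*Averaging.* We argue as in Blackwell's approachability theorem ([3]). We have $\|q-\tau\|_2\le\|q\|_1+\|\tau\|_1\le3M$. So one round changes $\|c\|_2$ to at most $\sqrt{\|c\|_2^2+9M^2}+\eta$. By induction, $\|c\|_2\le3M\sqrt i+i\eta$ after $i$ rounds. At the last round, the average $\bar q$ of the true bases used for $\tau$ therefore satisfies
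$$\|\bar q-\tau\|_2\le3M/\sqrt i+2\eta\le\psi/2.$$

Now let $A$ be a nonempty proper subset of $U$, and put $v=1_A-(|A|/m)\mathbf 1$. Choose $s\in A$. By (2), choose $X$ with $z_X(A)=\langle\sigma_X,v\rangle\le-\|v\|_2$. For this target, the coordinates of $\bar q-\tau$ sum to zero, so
$$t(A)\le\bar q(A)=\tau(A)+\langle\bar q-\tau,v\rangle\le d|A|-b-\psi\|v\|_2/2.$$
The corresponding inequality for $U\setminus A$ holds with the same norm. Substituting both into (4) gives $J_f(A;U\setminus A)\ge b+\psi\|v\|_2$. The result follows from $\psi\ge b\gamma/16$ and $\|v\|_2^2\ge w(|A|)/2$. □

**Theorem 7.** *For $0<\delta\le1$, there is a deterministic algorithm, running in time polynomial in $n$ and $1/\delta$, which from an $\epsilon$-oracle for $f$ finds a nonempty proper subset $\hat A$ with*
$$f(\hat A)\le(2+\delta)\lambda(f)+O\big(\delta^{-5/3}n^{1/3}\ln^{7/3}n\big)\,\epsilon.$$

*Proof.* Start with singleton blocks. While there are at least two blocks, record a block of least oracle value $\mu$. If $\mu<(1+\delta)T\epsilon$, stop. Otherwise apply Proposition 6 to the set of blocks with $b=\mu/(1+\delta)$, and merge the blocks in $U$. Return the recorded block of least oracle value.

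If we stop early, the output has value at most $2T\epsilon+\epsilon$. Otherwise all blocks are eventually merged. Fix a minimizer $R$, and consider the first merge that joins blocks from both sides of $R$. At that step, (1) and Proposition 6 give $b\le2\lambda(f)$. So the output has value at most $2(1+\delta)\lambda(f)+\epsilon$. Replacing $\delta$ by $\delta/2$ proves the theorem. □

Strong connectivity in [14] is a promise that certain sets of variables have no bipartition with conditional mutual information at most $\alpha$. The next corollary gives the precision needed to tell such a gap from an exact split, using only symmetry and submodularity.

**Corollary 8.** *Consider deterministic polynomial time algorithms that distinguish $\lambda(f)=0$ from $\lambda(f)\ge\alpha$ for all symmetric submodular $f$. The largest tolerable oracle error is $\Omega(\alpha n^{-1/3}/\ln^{7/3}n)$ and, for even $n$, is $O(\alpha n^{-1/3}\ln^2n)$.*

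*Proof.* For the first bound, run the algorithm of Theorem 7 with $\delta=1$, and compare $g(\hat A)$ with $\alpha/2$. The second bound is Theorem 4. □

It remains to remove the factor $2+\delta$. When $b$ is comparable to $\lambda(f)$, Proposition 6 shows that a minimizer can separate only $O(\ln^2n)$ blocks from the rest of $U$. We can afford to guess these blocks.

**Theorem 9.** *Given $\Gamma\ge n$ with $\lambda(f)\le\Gamma\epsilon$, a deterministic algorithm running in time $2^{O(\ln^4\Gamma)}$ finds a nonempty proper subset $\hat A$ with*
$$f(\hat A)\le\lambda(f)+O\big(n^{1/3}\ln^{7/3}n+\ln\Gamma\big)\,\epsilon.$$

*Proof.* Take $\delta=1$ and $\Delta=(16T+192\ln(1+\Gamma))\epsilon$. Fix a minimizer $R$, and call a set *pure* if it lies on one side of $R$. We describe a procedure that uses a little advice about $R$, and then enumerate the advice.

*Deletion.* Put $f_0=f$, $g_0=g$ and $Z_0=V$, where we may assume $g(\emptyset)=0$. To *delete* $A_i\subseteq Z_{i-1}$, put $Z_i=Z_{i-1}\setminus A_i$ and, for $Y\subseteq Z_i$,
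$$f_i(Y)=\tfrac12\big(f_{i-1}(Y)+f_{i-1}(Z_i\setminus Y)-f_{i-1}(Z_i)\big)=f_{i-1}(Y)-\tfrac12J_{f_{i-1}}(Y;A_i).$$
The first expression shows that $f_i$ is symmetric and submodular, and vanishes at $\emptyset$. The second follows from the symmetry of $f_{i-1}$.

Define $g_i$ from $g_{i-1}$ by the first expression. Then $g_i(\emptyset)=0$, and the difference between the largest and smallest errors does not increase. So $g_i$ is a $2\epsilon$-oracle for $f_i$. One evaluation of it costs at most $3^i$ queries.

Let $\lambda_i=f_i(R\cap Z_i)$. Suppose $A_i$ is pure, and let $O$ be the part of $Z_{i-1}$ on the opposite side. For every $Y\subseteq O$,
$$\lambda_{i-1}-\lambda_i=\tfrac12J_{f_{i-1}}(O;A_i)\ge\tfrac12J_{f_{i-1}}(Y;A_i)=f_{i-1}(Y)-f_i(Y).\tag{5}$$

*The procedure.* After $k$ deletions, we maintain a partition of $Z_k$ into pure blocks, starting from singletons. Every block formed is recorded as a candidate. The advice supplies the side of each $A_i$, and a multiple $\tilde\lambda_i$ of $\epsilon$ in $[0,\Gamma\epsilon]$ within $\epsilon$ of each $\lambda_i$.

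Call a block $Y$ *identified* if, for some $1\le i\le k$,
$$g_{i-1}(Y)-g_i(Y)>\tilde\lambda_{i-1}-\tilde\lambda_i+6\epsilon.$$
By (5), such a block lies on the side of $A_i$. While at least three blocks remain, do the following.

1. If two blocks are identified as lying on the same side, merge them.
2. Otherwise apply Proposition 6 to $f_k$ on the blocks, with oracle error $2\epsilon$ and $b=(\tilde\lambda_k+\Delta)/7$. If the union of $U$ is pure, merge its blocks. If not, the advice names the blocks of $U$ on the side having fewer of them, and we delete their union.

When at most two blocks remain, try their at most four assignments to sides, and record the resulting subsets of $V$. One of these is $R$.

*Correctness.* If some block has $f(Y)<\lambda(f)+2\Delta$, we have recorded a good candidate. Suppose this never happens. We show inductively that step 2 is valid, and that each deletion multiplies $\lambda_k+\Delta$ by at most $15/16$. Since $\lambda_k\ge0$, the inductive hypothesis gives $k\le16\ln(1+\Gamma)$, and so $12k\epsilon\le\Delta$.

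A block $Y$ that is not identified satisfies
$$f_k(Y)-\lambda_k\ge f(Y)-\lambda(f)-12k\epsilon\ge\Delta.$$
In step 2, at most two blocks are identified, so at least a third of the blocks are not. The average of $g_k$ over the blocks is therefore at least $(\lambda_k+\Delta)/3-2\epsilon\ge2b$. Also $b\ge(\lambda_k+\Delta)/8\ge2T\epsilon$. Hence Proposition 6 applies.

Suppose $U$ has $a\ge1$ blocks on its smaller side. By (1),
$$b(1+\gamma\sqrt a/23)\le2\lambda_k\le16b,$$
so $a=O(\ln^2n)$. Applying (5), with $Y$ the rest of $U$, gives $\lambda_{k+1}\le\lambda_k-b/2$. This is the claimed decrease.

*Enumeration.* There are $O(\ln\Gamma)$ deletions. The advice for each consists of a step number at most $n$, a list of $O(\ln^2n)$ blocks, a side, and a value $\tilde\lambda_i$. Together with $\tilde\lambda_0$, this gives $2^{O(\ln^4\Gamma)}$ possibilities.

Try them all, abandoning a run if its advice is malformed or a hypothesis of Proposition 6 fails. Each run takes time polynomial in $\Gamma$. Among all recorded nonempty proper subsets, one of least oracle value has true value at most $\lambda(f)+2\Delta+2\epsilon$. □

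## 5 Conclusions

The linear error bound of [14] has the right order for Queyranne's algorithm, but the best deterministic exponent is $1/3$. This is attained in polynomial time for detecting independent splits. For the purely additive problem with $\lambda(f)/\epsilon$ polynomially bounded, it is attained in quasi-polynomial time, and Theorem 4 still matches it at that query budget.

We have not obtained the purely additive bound in polynomial time. Our lower bound concerns arbitrary symmetric submodular functions, the class in Lemma 4 of [14], and we do not know whether its hard functions can be taken to be mutual information functions. It also depends on knowing the algorithm's queries, and makes no claim about randomized algorithms.

## A Proof of Lemma 5

For disjoint $P,W\subseteq U$ and $X\in\mathcal X$, define
$$\kappa_X(P,W)=t(P\cup W)+t(P)-t(P\cup(W\cap X))-t(P\cup(W\setminus X))\ge0.$$
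Let $\kappa(P,W)$ be its average over $\mathcal X$. This measures how far $t$ is from modular on $W$, given $P$. The oracle estimates it to within $4e$.

For pairwise disjoint $P,W,W'$,
$$\kappa(P,W\cup W')\ge\kappa(P,W)+\kappa(P\cup W,W').\tag{6}$$
To see this, start from $P$. Add $W\cap X$ and then $W'\cap X$ along one axis, and $W\setminus X$ and then $W'\setminus X$ along another. This gives a grid of four squares, on each of which $t$ has a nonnegative mixed difference. The left side of (6), for this $X$, is the sum of all four differences. The right side is the sum of the two diagonal ones.

**Finding a chain of small total curvature.** Put
$$K=\sqrt{M/(\Lambda\ell e)}\ge4,\qquad B=\lceil4K\ell\rceil,\qquad N_0=2\Lambda B.$$
For $\xi\in\mathbb Z^U$ with $\|\xi\|_\infty<B$, give each $u\in C_i\setminus C_{i-1}$ the label $(2i-1)B+\xi_u$. Let $P_\theta(\xi)$ be the set of elements with label at most $\theta$. These sets form a chain containing every $C_i$. Define
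$$F(\xi)=\sum_{\theta=1}^{N_0}t(P_\theta(\xi)),\qquad\Psi(\xi)=2MK\ln\sum_{u\in U}\cosh(\xi_u/K).$$
Let $\tilde F$ be the oracle's estimate of $F$, which has error at most $N_0e$, and put $\Phi=\tilde F+\Psi$.

Start from $\xi=0$. As long as some move $\xi\to\xi\pm1_X$, with $X\in\mathcal X$, decreases $\Phi$ by more than $M/K$, make that move.

We check that the search stays in range. Since $t$ is nondecreasing with values in $[0,M]$, we have $F(\xi)\ge F(0)-M\|\xi\|_\infty$. Also $\Psi(\xi)-\Psi(0)\ge2M\|\xi\|_\infty-2MK\ell$, and $2N_0e\le MB/4$. Therefore
$$\Phi(\xi)-\Phi(0)\ge M\big(\|\xi\|_\infty-3B/4\big).$$
So every iterate has $\|\xi\|_\infty\le3B/4\le B-2$, and all its neighbours are in range. The same inequality shows that there are at most $KB$ moves.

Let $\xi$ be the final point. Write $P_\theta=P_\theta(\xi)$ and $W_\theta=P_\theta\setminus P_{\theta-1}$. We have
$$P_\theta(\xi+1_X)=P_{\theta-1}\cup(W_\theta\setminus X),\qquad P_{\theta-1}(\xi-1_X)=P_{\theta-1}\cup(W_\theta\cap X).$$
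It follows that
$$\sum_{\theta=1}^{N_0}\kappa_X(P_{\theta-1},W_\theta)=2F(\xi)-F(\xi+1_X)-F(\xi-1_X).$$
The second derivative of $\Psi$ in direction $1_X$ is $2M/K$ times the variance of a variable with values in $[-1,1]$. So its second difference is at most $2M/K$. Since neither move decreases $\Phi$ by more than $M/K$, averaging over $X$ gives
$$\sum_\theta\kappa(P_{\theta-1},W_\theta)\le4M/K+4N_0e.\tag{7}$$

**Cutting the chain into nearly modular pieces.** Scan each $W_\theta$ in turn, growing a current piece $W$ that is initially empty. Let $P$ be the set of all elements preceding this piece.

If the next element $u$ gives an estimate of $\kappa(P,W\cup\{u\})$ of at most $5e$, add $u$ to $W$. Otherwise close $W$, make $\{u\}$ a piece by itself, and start a new piece. Close the current piece at the end of $W_\theta$.

Every piece has $\kappa\le9e$, since singletons have $\kappa=0$. Each rejection exhibits a segment $W\cup\{u\}$ with $\kappa>e$, and these segments are disjoint. By (6) and (7), the number of pieces is at most
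$$N_0+2\big(4M/(Ke)+4N_0\big)=O\big(\sqrt{\Lambda\ell M/e}\big).$$

**Estimating the base.** Let $q$ be the vector of marginals of $t$ in the scanning order. It is a nonnegative base, and $q(C_i)=t(C_i)$ for all $i$.

Fix a piece $W$ with preceding set $P$. By supermodularity, $q(Y)\ge t(P\cup Y)-t(P)$ for every $Y\subseteq W$. The slacks in this inequality for $Y=W\cap X$ and $Y=W\setminus X$ sum to $\kappa_X(P,W)$. Let $\beta_X$ be the oracle's estimate of $t(P\cup(W\cap X))-t(P\cup(W\setminus X))$, and let $q_W$ be the restriction of $q$ to $W$. Then
$$\mathbb E\,|\langle\sigma_X,q_W\rangle-\beta_X|\le\kappa(P,W)+2e\le11e.$$

By linear programming, choose $\tilde q_W\in\mathbb R^W$ to minimize $\mathbb E|\langle\sigma_X,\tilde q_W\rangle-\beta_X|$. The triangle inequality and (2) give $\|\tilde q_W-q_W\|_2\le22\sqrt3\,e$. Summing the squares over all pieces proves the lemma. □
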